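# The Computational Gap in Quotient Off-Policy Evaluation: Root-$N$ Estimation or Statistically Private Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation uses the logs of one policy to estimate the value of another. When users respond only to unordered slates, importance weights on these slates give error $\sqrt{C/N}$ from $N$ episodes, where $C$ is the second moment of the weights. Computing the weights, however, can take time exponential in the slate size. We determine when an efficient estimator can reach the same accuracy from logs that record the generation order. Our model consists of multi-round slate sessions whose policies, environment and instance distribution are polynomial-size circuits, with error averaged over the instance. The answer depends exactly on whether semi-honest oblivious transfer with statistical sender privacy exists, in the non-uniform, infinitely-often sense. If it does not, then for each $p<2$ every family has a polynomial-size estimator with $L^p$ error $O(\sqrt{C/N})$. If it does, then on some family with $C=7$ no polynomial-size estimator noticeably improves on a constant guess. A two-message protocol gives such a family with one slate and set-sufficient policies. In the random-oracle query model the positive result is unconditional, although a single weight can require exponentially many queries.

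## 1 Introduction

Recommenders are often assessed from old logs before they are deployed. Importance sampling (IS) makes this possible, but its weights depend on every recorded decision. For an autoregressive slate generator these decisions include the order of generation, which the user may never see.

Xie et al. (2026) remove this source of variance by merging all orderings of a slate. Their Forward-DP algorithm computes the resulting propensity from $2^K$ subsets of a slate of size $K$. They also show that a deterministic exact algorithm with oracle access needs that many queries.

That lower bound concerns an intermediate quantity. An evaluator wants one number, the policy value. It can randomize, approximate, inspect the code of both policies and fit a reward model. It also sees the generation orders, which reveal all of the logger's random choices. Can it obtain the accuracy of the merged weights at polynomial cost?

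In this paper we show that the only obstruction is *oblivious transfer* (OT) with statistical sender privacy. We consider efficiently samplable families of slate sessions, non-uniform estimators and average error. Every such family either admits an efficient estimator with the root-$N$ rate of the exact weights, in $L^p$ for each $p<2$, or can be turned into an OT protocol that is secure for infinitely many input lengths. Conversely, every such protocol gives a family whose weights have bounded second moment and whose value cannot be estimated efficiently.

This form of OT follows from standard assumptions, so a polynomial-time replacement for Forward-DP that works for all families should not be expected. But OT is a strong primitive. It has no black-box construction from one-way permutations (Impagliazzo and Rudich, 1989), or even from public-key encryption (Gertner et al., 2000). Evaluation can therefore be hard only for a much more specific reason than intractable propensities. In the random-oracle model we prove an exponential separation between the two tasks.

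The proof has two parties act out the logging process. The party playing the logger sometimes replaces one episode by an episode of the target policy. The party playing the environment cannot predict the reward of that episode much better than by the policy value, even with unlimited computation. When nothing is replaced, the logger knows only what an evaluator knows. If evaluators miss the root-$N$ rate, these two facts leave a small imbalance between the parties. Our main technical step amplifies that imbalance into OT.

## 2 Problem setup

**Slate sessions.** An episode has $H$ rounds. In round $t$ the environment sends a context $x_t$. The policy then generates an ordering $\sigma_t$ of $K$ distinct items from $[M]$, one item at a time. The environment receives only the set $S_t$ of these items. After the last round it returns a reward $R\in[0,1]$. The environment may keep a hidden state, and the policy may depend on all earlier contexts and orderings.

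The *ordered log* $\mathcal D$ consists of $N$ independent episodes $(x_1,\sigma_1,\dots,x_H,\sigma_H,R)$ of a behavior policy $\beta$. The goal is to estimate the value $V=\mathbb E_\pi[R]$ of a target policy $\pi$. For $H=1$, a policy is *set-sufficient* if its next-item distribution depends on the current prefix only as a set. This is the setting of Forward-DP.

**Quotient weights.** For $z=(x_1,S_1,\dots,x_H,S_H)$ and $\mu\in\{\beta,\pi\}$, put

$$
F_\mu(z)=\sum_{\sigma_1,\dots,\sigma_H}\ \prod_{t=1}^H\mu(\sigma_t\mid x_{\le t},\sigma_{<t}),
\qquad W(z)=\frac{F_\pi(z)}{F_\beta(z)},
$$

where $\sigma_t$ ranges over the orderings of $S_t$. If $\omega$ denotes the environment's coins, then $(\omega,S_1,\dots,S_H)$ has probability $\mathbb P(\omega)F_\mu(z)$. Thus $W$ is the likelihood ratio of everything the environment sees.

**Computational model.** Objects are indexed by $n$ in an infinite set of integers, and asymptotic statements refer to that set. *Efficient* means computed by randomized Boolean circuits of size $\mathrm{poly}(n)$. *Negligible* means $n^{-\omega(1)}$. Probabilities and rewards are binary fractions.

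**Definition 1 (Efficient family).** An efficient family consists of:

- an efficient sampler of instances $(\phi,\theta)$;
- an efficient environment that is given $(\phi,\theta)$;
- deterministic polynomial-size circuits that, given $\phi$ and a history, output the next-item probabilities of $\beta$ and $\pi$.

It has *coverage* $C=C(n)$ if $F_\beta(z)>0$ almost surely under $\pi$ and $\mathbb E_\beta[W^2]\le C$.

An estimator receives $(\phi,\mathcal D)$. All episodes in a log share one instance, and expectations include the draw of that instance. Necessarily $C\ge1$.

The forward-flow estimator $N^{-1}\sum_iW_iR_i$ has root mean squared error at most $\sqrt{C/N}$. For $C\le N$ this order cannot be improved in general, even with unlimited computation (see Wang et al., 2017).

**Definition 2 (Statistically sender-private OT).** An *SSP-OT* is an efficient protocol between a sender with bits $(a_0,a_1)$ and a receiver with a bit $c$. When both follow the protocol:

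1. The receiver outputs $a_c$ except with negligible probability.
2. Changing $a_{1-c}$ changes the receiver's view by negligible total variation distance.
3. For each $(a_0,a_1)$, every efficient circuit has negligible advantage in distinguishing the sender's views for $c=0$ and $c=1$.

A view includes the party's own coins. We say that SSP-OT *exists* if it exists on some infinite index set.

Two-message SSP-OT follows from the decisional Diffie–Hellman assumption (Naor and Pinkas, 2001) and from learning with errors (Brakerski and Döttling, 2018).

## 3 Method

**Theorem 3 (Root-$N$ estimation or oblivious transfer).** *The following are equivalent.*

*(a) SSP-OT does not exist.*

*(b) For each $p\in[1,2)$ there is a constant $\Lambda_p$ with the following property. For every efficient family with coverage $C$ and every polynomially bounded $N$, some efficient estimator satisfies*

$$
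\big(\mathbb E|\widehat V-V|^p\big)^{1/p}\le\Lambda_p\sqrt{C/N}\qquad\text{for all large }n.
$$

*(c) Every efficient family with coverage $7$ has an efficient estimator, using polynomially many episodes, with $\mathbb E|\widehat V-V|\le0.49$ for all large $n$.*

The proof works family by family. Its constant $\Lambda_p$ depends only on $p$, and any horizon-$H$ family that violates the bound yields an SSP-OT with $2H+4$ messages. Set-sufficiency is not assumed. After clipping to $[0,1]$, the estimator in (b) has mean squared error $O((C/N)^{p/2})$.

This section develops (a)$\Rightarrow$(b). Section 4 gives the converse.

### 3.1 Planted logs

Let $r=\sqrt{C/N}$. We assume $r\le1$, since otherwise (b) is trivial. Fix a power of two $L\in[4N,8N)$ and call $L^{-1}\mathbb Z$ the *grid*.

Given an instance, run $L$ additional episodes of $\pi$ and replace each reward $R$ by a Bernoulli$(R)$ bit. Let $\widetilde V$ be the mean of these bits. It lies on the grid, is unbiased for $V$, and satisfies $\mathbb E(\widetilde V-V)^2\le1/(4L)$.

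For a scale $\Delta=2^{-j}\in[r,1]$, let $U$ be independent and uniform on the grid points of $(-\Delta,\Delta]$. Define the *hint* $h=\widetilde V-U$. A *denoiser at scale $\Delta$* predicts $\widetilde V$ from $(\phi,\mathcal D,h)$.

**The planted-log protocol.**

1. Alice samples an instance and privately generates $\widetilde V$ and $U$. She sends $(\phi,h)$ to Bob and keeps $X=U/4$.
2. Bob tosses a fair coin. In *ordinary mode* he will use $\beta$ in all $N$ episodes. In *planted mode* he will use $\pi$ in one uniformly chosen episode $J$ and $\beta$ in the others.
3. They run the episodes in parallel, with Alice as the environment. Bob sends only unordered slates, and Alice returns the rewards.
4. Bob draws $Y\in\{-1,1\}$ with mean $0$ in ordinary mode and mean $(R_J-h)/2$ in planted mode.

Write $\mathcal A$ and $\mathcal B$ for the views of Alice and Bob.

**Proposition 4 (What each party knows).** *Let $s=\mathbb EX^2$. Then $\Delta^2/48\le s\le\Delta^2/16$, $\mathbb E[Y\mid X]=X$, and*

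$$
\mathbb E\big(\mathbb E[Y\mid\mathcal A]-X\big)^2\le\frac{24r^2}{\Delta^2}\,s .
$$

*Suppose that $1/d$ is polynomially bounded and that every efficient denoiser has mean squared error at least $d\Delta^2$ for all large $n$. Then every efficient $f$ satisfies $\mathbb E(f(\mathcal B)-X)^2\ge ds/3$ for all large $n$.*

The proof is in Appendix A.1. The weights $W_i$ enter only as Alice's posterior odds for the location of the planted episode. Neither party computes them.

### 3.2 From a weak correlation to oblivious transfer

The correlation between $X$ and $Y$ is weak, and a curious Bob may know almost everything about $X$. The next theorem requires only that his remaining uncertainty exceed Alice's extra information, with a small loss in the exponent.

**Theorem 5 (OT from a weak correlation).** *For every $\eta>0$ there is $\kappa>0$ such that the following holds. Suppose an efficient protocol gives Alice a number $X$ from a polynomial-size set of binary fractions in $[-1/4,1/4]$, and gives Bob a sign $Y$ with $\mathbb E[Y\mid X]=X$. Let $s=\mathbb EX^2$, and assume:*

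*(i) $\mathbb E(\mathbb E[Y\mid\mathcal A]-X)^2\le\varepsilon s$;*

*(ii) every efficient $f$ has $\mathbb E(f(\mathcal B)-X)^2\ge\delta s$ for all large $n$;*

*(iii) $1/s$ and $1/\delta$ are polynomially bounded, and $\varepsilon\le\kappa\delta^{1+\eta}$.*

*Then parallel runs of the protocol, followed by three more messages, give an SSP-OT.*

The proof is in Appendices A.2 and A.3. Bob transmits a sign $b$ by announcing $bY$, so that Alice receives a noisy signal $bYX$. Splitting $b$ into two random factors nearly doubles both $\delta$ and $\varepsilon$, but weakens the signal. Repetition restores the signal. If it stops while the signal is still faint, it barely changes $\delta$ or $\varepsilon$.

After $O(\log(1/\delta))$ alternations, $\delta$ is close to one and $\varepsilon$ is still small. Alice can then receive a bit either clearly or hardly at all, and Bob cannot tell which has happened.

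### 3.3 The estimator

If SSP-OT does not exist, Proposition 4 and Theorem 5 force accurate denoisers to exist at every scale. The evaluator has no hint, but it can make one from its previous estimate. Let $\Delta_j=2^{-j}$, and let $j_*$ be the largest $j$ with $\Delta_j\ge r$.

> **Algorithm 1: Coarse-to-fine evaluation**
>
> **Input:** $\phi$, the ordered log $\mathcal D$, and denoisers $f_0,\dots,f_{j_*}$.
>
> 1. Set $v_0=1/2$.
> 2. For $j=0,\dots,j_*$:
>    - Draw $U_j$ uniformly from the grid points of $(-\Delta_j/2,\Delta_j/2]$.
>    - Round $f_j(\phi,\mathcal D,v_j-U_j)$ to the nearest grid point.
>    - Clip the result to $[v_j-\Delta_j/2,\,v_j+\Delta_j/2]$ and call it $v_{j+1}$.
> 3. Return $\widehat V=v_{j_*+1}$.

**Proposition 6 (Error of the estimator).** *If each $f_j$ has mean squared error at most $d_j\Delta_j^2$ at scale $\Delta_j$, then for $p\ge1$,*

$$
\mathbb E|\widehat V-\widetilde V|^p\le r^p+32\sum_{j=0}^{j_*}d_j(2\Delta_j)^p .
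$$

The denoisers we obtain have $d_j=O\big((r/\Delta_j)^{2/(1+\eta)}\big)$. For $p<2/(1+\eta)$ the finest scale dominates the sum, which gives the root-$N$ rate. Appendix A.4 contains the details.

## 4 Hard instances and a query separation

### 4.1 Hard slate families

Any efficient interactive strategy can be written as a slate policy. Suppose it uses $\ell$ coins and sends $\ell$-bit messages. Take two *coin items* for each coin and two *message items* for each message bit, so that $M=4\ell$. Generate a slate of size $K=3\ell$ in three stages:

1. Pick one item uniformly from each coin pair in turn.
2. Pick the $\ell$ items that spell the strategy's next message, using the coins selected in round one.
3. Pick the remaining coin items in a fixed order.

The unordered slate reveals exactly the message, and the order also reveals the coins. For $H=1$ the policy is set-sufficient, because the picked set displays the coins throughout the second stage. On unreachable sets it picks the smallest unused item.

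**Proposition 7 (Hardness from OT).** *An SSP-OT with $2H$ alternating messages, receiver first, gives an efficient horizon-$H$ family with coverage $7$ on which every efficient estimator has $\mathbb E|\widehat V-V|\ge1/2-o(1)$. For $H=1$ both policies are set-sufficient.*

*Suppose also that the sender's coins and messages have length $O(n)$, and that all three errors in Definition 2 are $2^{-\Omega(n)}$, the third against circuits of size $2^{\Omega(n)}$. Then error $0.49$ requires estimators of size $2^{\Omega(K)}$.*

The proof is in Appendix B.1. The Naor–Pinkas protocol meets the extra conditions if decisional Diffie–Hellman is exponentially hard in a group with $O(n)$-bit elements. Under that assumption, the exponential dependence of Forward-DP on $K$ is unavoidable for every estimator, up to the constant in the exponent.

### 4.2 Values can be exponentially easier than weights

In the *random-oracle query model*, each instance also includes a fresh uniformly random function. The sampler, policies, environment and estimator may all query it. Efficient now means making polynomially many queries and sending polynomially long messages. Computation is otherwise free.

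**Corollary 8 (Unconditional separation).** *In the random-oracle query model, statement (b) of Theorem 3 holds. There is nevertheless a set-sufficient family with $H=1$ and coverage $2$ for which estimating the weight of a logged ordered episode to error less than $1/2$, with probability at least $1/2$, requires $2^{\Omega(K)}$ queries.*

The proof is in Appendix B.2.

## 5 Related work

**Quotient weights and hardness of evaluation.** The weights of Xie et al. (2026) are an instance of conditional IS (Rowland et al., 2020; Liu et al., 2020). Their query bound concerns exact propensities, whereas Theorem 3 concerns all estimators of the value. Lower bounds for history-dependent policies (Zhang and Jiang, 2025; Jajoo, 2026) concern sample complexity under other coverage conditions. In our setting the data always suffice, and only computation is at issue. Golowich et al. (2024) use a cryptographic assumption to separate exploration from regression.

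**Computational tasks and cryptographic primitives.** Impagliazzo and Levin (1990) relate average-case inference to one-way functions. Liu et al. (2025) characterize public-key encryption through a white-box learning problem. The closest methodological precedents are two results on two-party protocols. Haitner et al. (2020) show that a protocol with one-bit outputs either yields infinitely-often key agreement or has outputs that look conditionally independent, to any constant accuracy. Haitner et al. (2019) derive OT from nontrivial differentially private computation of XOR. Reaching the root-$N$ rate requires the comparison between two vanishing quantities in Theorem 5.

**Tools.** OT from noise goes back to Crépeau and Kilian (1988). Channels that give a curious party extra information were studied by Damgård et al. (1999) and Khurana et al. (2016). Our final error reduction is that of Damgård et al. and Wullschleger (2007). Alternating XOR with repetition is the polarization idea of Sahai and Vadhan (2003); we apply it to conditional variances while keeping the signal weak.

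Lemma 12 is a variant of the simulation lemmas of Trevisan et al. (2009) and Jetchev and Pietrzak (2014). The identity for one planted sample also underlies conditional importance resampling (Andrieu et al., 2010). The hard family resembles the construction of lossy encryption from OT (Hemenway et al., 2011), and Algorithm 1 resembles annealed denoising (Song and Ermon, 2019).

## 6 Conclusion

For efficiently samplable slate sessions, polynomial-size estimators can always recover the root-$N$ rate of exact quotient weights, in $L^p$ for $p<2$, if and only if SSP-OT does not exist. Each family on which they fail is itself a source of oblivious transfer.

Open directions include the endpoint $p=2$, a version for uniform algorithms, and an exact match between the horizon and the number of messages.

## A Proofs for Section 3

### A.1 Proof of Proposition 4

The bounds on $s$ follow from $\Delta^2/3\le\mathbb EU^2\le\Delta^2$. The offset $U$ is independent of the mode, the episodes and $\widetilde V$. In planted mode $\mathbb ER_J=\mathbb E\widetilde V$. Hence

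$$
\mathbb E[Y\mid U]=\tfrac14\,\mathbb E[R_J-\widetilde V+U\mid U,\text{planted}]=U/4 .
$$

Let $P$ be the law of $\mathcal A$ in ordinary mode, and put

$$
\overline W=\frac1N\sum_iW_i,\qquad G=\frac1N\sum_iW_i(R_i-\widetilde V).
$$

Planting at $i$ gives $\mathcal A$ the density $W_i$ with respect to $P$. The actual density of $\mathcal A$ is therefore $(1+\overline W)/2$, and the posterior probability of planting at $i$ is $W_i/(N(1+\overline W))$. It follows that

$$
\mathbb E[Y\mid\mathcal A]-X=\frac{G+\overline WU}{2(1+\overline W)}-\frac U4
=\frac{2G+(\overline W-1)U}{4(1+\overline W)} .
$$

Under $P$, given the instance, the episodes are independent and satisfy $\mathbb EW_i=1$ and $\mathbb E[W_iR_i]=V$. So $\mathbb E_P(\overline W-1)^2\le r^2$ and $\mathbb E_PG^2\le r^2+1/(4L)\le\frac54r^2$. Since $|U|\le1$ and $\overline W\ge0$,

$$
\mathbb E\big(\mathbb E[Y\mid\mathcal A]-X\big)^2
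=\mathbb E_P\frac{(2G+(\overline W-1)U)^2}{32(1+\overline W)}
\le\frac{10r^2+2r^2}{32}\le\frac{r^2}2\le\frac{24r^2}{\Delta^2}s .
$$

For the last claim, let Bob sample each item by locating a uniform binary fraction among intervals whose lengths are the next-item probabilities. Given the item, that fraction is uniform on a known interval. His ordinary-mode view can thus be generated efficiently from $(\phi,\mathcal D,h)$, up to negligible total variation.

Given $f$, which we may clip to $[-1,1]$, generate this view and output $h+4f(\mathcal B)$. This is an efficient denoiser. Its mean squared error is $16\,\mathbb E[(f(\mathcal B)-X)^2\mid\text{ordinary}]$, up to a negligible term. Ordinary mode has probability $1/2$, so

$$
\mathbb E(f(\mathcal B)-X)^2\ge d\Delta^2/32-n^{-\omega(1)}\ge ds/3 .\qquad\square
$$

### A.2 Amplifying a channel

This subsection is information-theoretic. A *channel* takes a sign $b$ from Bob and produces views $\mathcal A,\mathcal B$ and an output $O\in(-1,1)$. We require that $\mathcal A$ determine $O$, that $\mathcal B$ determine $b$, and that $\mathbb E[b\mid O]=O$ for uniform $b$. Separate uses are independent given their inputs.

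For uniform $b$, put $O^+=\mathbb E[b\mid\mathcal A]$ and define the parameters $s>0$, $\varepsilon$ and $\delta$ by

$$
s=\mathbb EO^2,\qquad\varepsilon s=\mathbb E(O^+-O)^2,\qquad\delta s=\mathbb E\operatorname{Var}(O\mid\mathcal B).
$$

Equivalently, $\mathbb E(O^+)^2=(1+\varepsilon)s$ and $\mathbb E(\mathbb E[O\mid\mathcal B])^2=(1-\delta)s$.

We use two operations. In both, Bob's new view includes all of his random choices.

- **Product.** Bob writes $b=b_1b_2$ with $b_1$ uniform and sends both factors. Alice multiplies the two outputs.
- **$(\lambda,k)$-repetition.** Bob sends $k$ copies of $b$, each multiplied by an independent sign of mean $\lambda$. Alice multiplies the outputs by $\lambda$ to obtain $O_1,\dots,O_k$, and returns $\tanh\sum_i\operatorname{artanh}O_i$.

In each case Alice returns the posterior mean of $b$ given the component outputs, so the result is again a channel. We mark its parameters with primes.

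**Lemma 9.** *The product has $s'=s^2$, $\varepsilon'=2\varepsilon+\varepsilon^2$ and $\delta'=2\delta-\delta^2$. For $\lambda\le1/4$ and $\xi=k\lambda^2s$, the $(\lambda,k)$-repetition satisfies*

$$
\frac{\xi}{1+\xi}\le s'\le\frac{\xi}{1-\lambda^2},\qquad
\varepsilon's'\le\frac{\varepsilon\xi}{1-\lambda^2},\qquad
\delta's'\ge(1-9\sqrt\xi)\,\delta\xi .
$$

*Proof.* In a product the two inputs are independent and uniform. Each of $O$, $O^+$ and $\mathbb E[O\mid\mathcal B]$ is therefore a product of two independent copies. This gives the first claim.

In a repetition, each component is a channel for $b$ with parameters $\lambda^2s,\varepsilon,\delta$, and $|O_i|,|O_i^+|\le\lambda$. We have $\mathbb E[O_i\mid b]=b\xi/k$. Hence $T=\sum_iO_i$ satisfies $\mathbb E[O'T]=\mathbb E[bT]=\xi$ and $\mathbb ET^2\le\xi+\xi^2$. Cauchy–Schwarz gives the lower bound on $s'$.

Let $\psi(x)=\frac12[(1+x)\ln(1+x)+(1-x)\ln(1-x)]$, so that $\psi''(x)=1/(1-x^2)$. An observation with posterior mean $O$ has mutual information $\mathbb E\psi(O)$ with $b$. Conditional independence gives

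$$
s'\le2I(b;O_{1:k})\le2\sum_iI(b;O_i)\le\frac{\xi}{1-\lambda^2}.
$$

For any channel, $I(b;\mathcal A\mid O)=\mathbb E[\psi(O^+)-\psi(O)]$. The linear term in the Taylor expansion about $O$ has mean zero. Since $O'$ is a sufficient statistic of $O_{1:k}$ for $b$,

$$
\varepsilon's'\le2I(b;\mathcal A_{1:k}\mid O_{1:k})\le2\sum_iI(b;\mathcal A_i\mid O_i)\le\frac{\varepsilon\xi}{1-\lambda^2}.
$$

The middle inequality uses the chain rule and

$$
I(b;\mathcal A_i\mid O_{1:k},\mathcal A_{<i})\le I(b,O_{-i},\mathcal A_{<i};\mathcal A_i\mid O_i)=I(b;\mathcal A_i\mid O_i).
$$

For the last bound, condition on Bob's entire view $\mathcal B'$. The $O_i$ are then independent, so orthogonal projection gives

$$
\operatorname{Var}(O'\mid\mathcal B')\ge\sum_i\operatorname{Var}\big(\mathbb E[O'\mid\mathcal B',O_i]\,\big|\,\mathcal B'\big).
$$

Let $y_i=\tanh\sum_{l\ne i}\operatorname{artanh}O_l$, so that $O'=(O_i+y_i)/(1+O_iy_i)$. The derivative of this expression in $O_i$ is positive and at least $(1-|y_i|)/(1+|y_i|)\ge1-2|y_i|$. A function with slope at least $a\ge0$ multiplies variance by at least $a^2$. The $i$th summand is therefore at least

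$$
\big(1-4\,\mathbb E[\,|y_i|\mid\mathcal B'\,]\big)\operatorname{Var}(O_i\mid\mathcal B_i).
$$

Given $b$, these two factors are independent. The upper bound on $s'$, applied to $k-1$ components, gives $\mathbb E[\,|y_i|\mid b\,]\le2\sqrt{\xi/(1-\lambda^2)}\le\frac94\sqrt\xi$. Taking expectations and summing proves the claim. $\square$

**Lemma 10.** *For $\eta,\iota>0$ there is $\kappa'>0$ such that the following holds for all $\delta_0\in(0,1]$. Any channel with $\delta\ge\delta_0$ and $\varepsilon\le\kappa'\delta_0^{1+\eta}$ can be turned into a channel with $\delta\ge1-\iota$, $\varepsilon\le\iota$, and $s$ bounded below in terms of $\eta$ and $\iota$. The construction makes $\mathrm{poly}(1/\delta_0,1/s)$ uses of the original channel. It depends only on $\eta,\iota,\delta_0$ and the law of $(b,O)$.*

*Proof.* Choose a binary fraction $0<\lambda\le1/32$ with $2+4\lambda\le(2-21\lambda)^{1+\eta}$. One *level* is a product followed by a $(\lambda,k)$-repetition, where $k=\lfloor1/s^2\rfloor$ and $s$ is the parameter at the start of the level. Then $\xi\in[\lambda^2/2,\lambda^2]$, and Lemma 9 gives

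$$
s'\ge\lambda^2/4,\qquad\delta'\ge(1-10\lambda)(2\delta-\delta^2),\qquad\varepsilon'\le(1+\lambda)(2\varepsilon+\varepsilon^2).
$$

In particular $\delta'\ge\min\{\lambda,(2-21\lambda)\delta\}$. As long as $\varepsilon\le\lambda$, we also have $\varepsilon'\le(2+4\lambda)\varepsilon$.

Apply $1+\lfloor\log(1/\delta_0)/\log(2-21\lambda)\rfloor$ levels. If $3\kappa'\le\lambda$, induction shows that $\varepsilon\le3\kappa'$ throughout and that $\delta\ge\lambda$ at the end. The first level uses at most $2/s^2$ copies of the original channel. Each later level uses at most $32/\lambda^4$ copies of its predecessor. The total is polynomial.

Finally apply the product operation $q$ times, where $q$ is a constant with $(1-\lambda)^{2^q}\le\iota$. Take $\kappa'$ small enough that $(1+3\kappa')^{2^q}\le1+\iota$. $\square$

For an OT protocol over a channel, with Bob as sender and Alice as receiver, define three errors, each maximized over inputs:

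- $e_1$ is the probability of an incorrect output.
- $e_2$ is the total variation distance between Alice's views for the two values of $a_{1-c}$.
- $e_3$ is the total variation distance between Bob's views for the two values of $c$.

We identify signs with bits.

**Lemma 11.** *There is an absolute constant $\iota>0$ such that any channel with $\delta\ge1-\iota$ and $\varepsilon\le\iota$ gives an OT protocol with $e_1,e_2,e_3\le2^{-n}$. It consists of $\mathrm{poly}(n)/s$ parallel channel uses and two further messages. The protocol depends only on $s$ and $n$. Its steps use only the channel inputs and the outputs $O$, and no other part of the channel views.*

*Proof.* **A nearly Gaussian channel.** Let $\iota$ be a small binary fraction. Apply the $(\iota,k)$-repetition with $k=\lfloor1/(\iota^2s)\rfloor$, so that $\xi\in[1-\iota^2,1]$. By Lemma 9, the new channel has $\mathbb E(O'^+-O')^2\le2\iota$. Its components satisfy

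$$
|O_i|\le\iota,\qquad\mathbb E[O_i\mid b]=b\xi/k,\qquad
\big|\mathbb E[O_i^2\mid b]-\xi/k\big|\le\iota\xi/k,\qquad
\sum_i\mathbb E(\mathbb E[O_i\mid\mathcal B_i])^2\le\iota .
$$

The middle two relations hold because conditioning on $b$ multiplies the law of $O_i$ by $1+bO_i$.

Given $b$, the sum $\sum_i\mathbb E[O_i\mid\mathcal B_i]$ has mean $b\xi$ and variance at most $2\iota$. The sum $\sum_i\operatorname{Var}(O_i\mid\mathcal B_i)$ has mean $1+O(\iota)$. Its variance is $O(\iota^2)$, because its terms are independent and lie in $[0,\iota^2]$. Also,

$$
\mathbb E\sum_i|\operatorname{artanh}O_i-O_i|\le\mathbb E\sum_i|O_i|^3\le\iota .
$$

Apply the Berry–Esseen theorem to $\sum_iO_i$ conditionally on $\mathcal B'$. Together with these bounds, it shows that the conditional law of $b\operatorname{artanh}O'$ approaches $\mathcal N(1,1)$ as $\iota\to0$. The convergence is in expected Kolmogorov distance and is uniform over channels.

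Put $\rho=1/96$. Call a use of the new channel *clear* if $|O'|\ge1-\rho/2$ and *blank* if $|O'|\le\rho/2$. The conditional probabilities of these events given $\mathcal B'$ converge in $L^1$ to absolute constants $p_1>0$ and $p_0>0$, respectively.

**A protocol with constant errors.** Fix $m$ with $(1-p_0p_1/2)^m\le\rho/2$. Bob sends independent uniform bits $b_{i,0},b_{i,1}$ for $i\le m$. Alice announces the first $i$ for which $(i,c)$ is clear and $(i,1-c)$ is blank. If there is none, she reports failure. Otherwise Bob sends $a_0\oplus b_{i,0}$ and $a_1\oplus b_{i,1}$, and Alice decodes using the sign of her clear output.

For small $\iota$, failure has probability at most $\rho/2$. A clear output has the wrong sign with probability at most $\rho/4$. So $e_1\le\rho$.

The total variation distance between $(\mathcal A',b)$ and $(\mathcal A',-b)$ is $\mathbb E|O'^+|$, also after conditioning on an event determined by $\mathcal A'$. Given the announced index, the use that masks $a_{1-c}$ is conditioned only on being blank, and is independent of the other uses. Hence

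$$
e_2\le\mathbb E\big[\,|O'^+|\bigm|\text{blank}\big]\le\rho/2+\sqrt{2\iota/\mathbb P(\text{blank})}.
$$

Given Bob's views, the indices qualify independently, with probabilities that converge in $L^1$ to $p_0p_1$. Jointly with those views, Alice's announcement thus approaches a truncated geometric variable that is independent of them and of $c$. So $e_3\to0$ as $\iota\to0$. Fix $\iota$ such that all three errors are at most $\rho$.

**Error reduction.** We use the following identity. If $P_0,P_1$ are at total variation distance $e$ and $P_0',P_1'$ are at distance $e'$, then the uniform mixtures of $P_u\otimes P'_v$ over $u\oplus v=0$ and over $u\oplus v=1$ are at distance $ee'$. Indeed, their difference is $\frac12(P_0-P_1)\otimes(P'_0-P'_1)$. Apply three transformations in turn.

1. Alice splits $c=c_1\oplus c_2$ at random, and Bob splits $a_0=u_1\oplus u_2$ at random. Run $i$ has inputs $(u_i,u_i\oplus a_0\oplus a_1)$ and $c_i$, and Alice XORs the outputs. The joint law of her shares and the two selected bits depends only on $(c,a_c)$. The errors become at most $(2e_1,2e_2,e_3^2)$.
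2. Bob splits each of $a_0,a_1$ independently into two shares. Alice uses $c$ in both runs and XORs the outputs. The errors become at most $(2e_1,e_2^2,2e_3)$.
3. They run the protocol three times and Alice takes the majority. The errors become at most $(3e_1^2,3e_2,3e_3)$.

Together these use twelve runs and replace a common error bound $e$ by $48e^2$. Since $48\rho=1/2$, it suffices to iterate $\lceil\log_2n\rceil$ times. All runs can be executed in parallel. $\square$

### A.3 Proof of Theorem 5

We first convert Bob's computational uncertainty into true conditional variance.

**Lemma 12.** *Let $Z$ take values in a polynomial-size set of binary fractions in $[-1,1]$. Suppose every efficient $f$ has $\mathbb E(f(\mathcal B)-Z)^2\ge u$ for all large $n$. Fix a polynomial size bound and an inverse polynomial $\zeta$. For all large $n$ there is a variable $Z^*$, jointly distributed with $\mathcal B$, such that:*

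- *$Z^*$ has the same law as $Z$;*
- *$\mathbb E\operatorname{Var}(Z^*\mid\mathcal B)\ge u-\zeta$;*
- *no circuit within the size bound distinguishes $(\mathcal B,Z)$ from $(\mathcal B,Z^*)$ with advantage greater than $\zeta$.*

*Proof.* Let $m$ be the number of values and put $\zeta'=\zeta/(8m)$. Maintain a circuit that outputs a probability vector $Q(\mathcal B)$ on these values, initially uniform. Let $f_Q(\mathcal B)$ be its mean, and let $Z^\circ$ be drawn from $Q(\mathcal B)$.

Consider the following tests $g(\mathcal B,z)$, together with their negatives: all circuits within the size bound, the indicators of single values of $z$, and $(z-f_Q(\mathcal B))^2/4$. If some test has

$$
\mathbb Eg(\mathcal B,Z)-\mathbb Eg(\mathcal B,Z^\circ)>\zeta',
$$

replace $Q$ by the Euclidean projection of $Q+(\zeta'/m)g(\mathcal B,\cdot)$ onto the simplex.

Let $\mathbf 1_Z$ be the indicator vector of $Z$. The potential $\mathbb E\|\mathbf 1_Z-Q(\mathcal B)\|_2^2\in[0,2]$ decreases by at least $\zeta'^2/m$ in each update. Rounding to a fixed polynomial precision loses at most half of this decrease. So there are polynomially many updates. Each reuses the previous circuit and adds polynomially many gates. The final $f_Q$ is therefore efficient, and

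$$
\mathbb E\operatorname{Var}(Z^\circ\mid\mathcal B)=\mathbb E(Z^\circ-f_Q)^2\ge\mathbb E(Z-f_Q)^2-4\zeta'\ge u-4\zeta'.
$$

The laws of $Z^\circ$ and $Z$ are within $m\zeta'$ in total variation. Modify $Z^\circ$ on an event of at most that probability to obtain $Z^*$ with exactly the law of $Z$. This changes each test probability by at most $m\zeta'$, and the squared loss of each $[-1,1]$-valued predictor by at most $4m\zeta'$. $\square$

*Proof of Theorem 5.* Define the *real channel* as follows. The parties run the given protocol, Bob announces $bY$, and Alice outputs $O=bZ$, where $Z=XY$. For uniform $b$, the announcement is independent of the run. Therefore $\mathbb E[b\mid bY,X]=O$ and $O^+=bY\,\mathbb E[Y\mid\mathcal A]$. This is a channel with $\mathbb EO^2=s$ and $\mathbb E(O^+-O)^2\le\varepsilon s$.

Bob knows $Y$, so (ii) also holds with $Z$ in place of $X$. For any size bound and any inverse polynomial $\zeta\le\delta s/2$, Lemma 12 supplies a variable $Z^*$. Define an *ideal channel* with output $bZ^*$ and with Bob's view $(b,\mathcal B)$. Draw Alice's view from its real conditional law given the input and output.

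The ideal and real channels have the same joint law of input, output and Alice's view. In the ideal channel, Bob's uncertainty parameter is at least $\delta/2$.

Take $\iota$ from Lemma 11 and $\kappa'$ from Lemma 10, and set $\kappa=2^{-1-\eta}\kappa'$. With $\delta_0=\delta/2$, those lemmas give a protocol whose three errors over the ideal channel are at most $2^{-n}$. The protocol depends only on $n$, $\eta$, $\delta$ and the law of $(b,O)$. In particular, it does not depend on the choice of $Z^*$.

It makes some polynomial number $m$ of channel uses. It is efficient, because Alice evaluates a rational formula of logarithmic depth and polynomial size, using

$$
\tanh\sum_i\operatorname{artanh}O_i=\frac{\prod_i(1+O_i)-\prod_i(1-O_i)}{\prod_i(1+O_i)+\prod_i(1-O_i)}.
$$

Run this protocol over the real channel. The three additional messages are Bob's announcements, Alice's indices and Bob's masked bits. Correctness and statistical sender privacy are unchanged, since they do not involve Bob's channel views.

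For receiver privacy, fix an efficient distinguisher. For fixed OT inputs, Bob's final view is an efficient randomized function of the independent pairs $(\mathcal B_i,Z_i)_{i\le m}$. Choose the size bound in Lemma 12 to exceed the size of this function composed with the distinguisher. Replace $Z_i$ by $Z_i^*$ one coordinate at a time, fixing all other coordinates and coins as advice. Each replacement changes the acceptance probability by at most $\zeta$.

The advantage in distinguishing $c=0$ from $c=1$ is thus at most $2m\zeta+2^{-n}$ for large $n$. Since $\zeta$ can be an arbitrarily small inverse polynomial, the advantage is negligible. $\square$

### A.4 Proofs of Proposition 6 and Theorem 3

*Proof of Proposition 6.* Let $E_j$ be the event $|v_j-\widetilde V|\le\Delta_j/2$. The event $E_0$ always holds.

Condition on the instance, the log, $\widetilde V$ and $v_j$. On $E_j$, the offset $\widetilde V-(v_j-U_j)$ is uniform on half of the grid points of $(-\Delta_j,\Delta_j]$. The law of the manufactured hint is therefore at most twice the law of a true hint. By Markov's inequality, the probability that $E_j$ holds and $f_j$ errs by more than $\Delta_j/4$ is at most $32d_j$.

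Rounding preserves an error bound of $\Delta_j/4$, because $\widetilde V\pm\Delta_j/4$ are grid points. On $E_j$ clipping also preserves it. Hence $\mathbb P(E_j\setminus E_{j+1})\le32d_j$.

On $E_j$ the final error is at most $\Delta_j/2+\sum_{l\ge j}\Delta_l/2\le2\Delta_j$. On $E_{j_*+1}$ it is at most $\Delta_{j_*}/4\le r$. Splitting according to the first failure proves the bound. $\square$

*Proof of Theorem 3.* Assume (a). Choose $\eta>0$ with $q=2/(1+\eta)>p$, take $\kappa$ from Theorem 5, and set

$$
d_j=3\left(\frac{24r^2}{\kappa\Delta_j^2}\right)^{1/(1+\eta)}.
$$

Both $1/d_j$ and $1/\Delta_j$ are polynomially bounded, since $r\ge N^{-1/2}$.

We claim that one polynomial bounds, for all large $n$ and all $j\le j_*$, the size of some denoiser with mean squared error at most $d_j\Delta_j^2$. Otherwise there are $n_1<n_2<\cdots$ and scales $j_1,j_2,\dots$ such that no circuit of size $n_l^{\,l}$ attains this error at $(n_l,j_l)$.

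On the index set $\{n_l\}$, run the planted-log protocol at these scales. By Proposition 4 it satisfies the hypotheses of Theorem 5 with $\delta=d_j/3$ and $\varepsilon=24r^2/\Delta_j^2=\kappa\delta^{1+\eta}$. The protocol has $2H+1$ messages, so we obtain an SSP-OT with $2H+4$ messages. This contradicts (a) and proves the claim.

Algorithm 1 with these denoisers is efficient. Proposition 6 gives

$$
\mathbb E|\widehat V-\widetilde V|^p\le r^p\Big(1+96\cdot2^p(24/\kappa)^{1/(1+\eta)}\sum_{j\le j_*}(r/\Delta_j)^{q-p}\Big).
$$

The sum is at most $(1-2^{p-q})^{-1}$. Finally, $\|\widetilde V-V\|_p\le\|\widetilde V-V\|_2\le r$. This proves (b).

Statement (b) with $p=1$ and large $N$ implies (c). Any SSP-OT can be padded with empty messages to the form required in Proposition 7, so (c) implies (a). $\square$

## B Proofs for Section 4

### B.1 Proof of Proposition 7

Let $\phi$ be empty and $\theta$ a uniform bit. In each episode the environment plays the OT receiver with a fresh uniform choice $c$. The reward is its OT output XORed with $\theta$. The policies play the sender, through the encoding of Section 4.1.

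The target $\pi$ uses input $(0,0)$, so $|V-\theta|$ is negligible. Let $\beta_0$ use input $(d,1\oplus d)$ for a fresh uniform bit $d$.

Let $\nu$ be the statistical distance in item 2 of Definition 2, and let $\gamma$ be the least power of two that is at least $\max\{\nu,2^{-n}\}$. In each episode, the logger $\beta$ follows $\pi$ with probability $\gamma$ and $\beta_0$ otherwise. This takes at most $n$ extra coins.

**Coverage.** Under $\beta_0$, the event $d=c$ has probability $1/2$ for each $c$, and on this event $a_c=0$. By sender privacy, every event $E$ determined by $z$ satisfies

$$
\mathbb P_\pi(E)\le2\,\mathbb P_{\beta_0}(E)+\nu .
$$

Take $E=\{F_\pi>4F_{\beta_0}\}$. Then $\mathbb P_{\beta_0}(E)\le\mathbb P_\pi(E)/4$, so $\mathbb P_\pi(E)\le2\nu$. Off $E$ we have $W\le4/(1-\gamma)$, and everywhere $W\le1/\gamma$. After discarding finitely many $n$,

$$
\mathbb E_\beta W^2=\mathbb E_\pi W\le\frac4{1-\gamma}+\frac{2\nu}\gamma\le7 .
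$$

**Hardness.** Up to negligible total variation, an ordered episode consists of an efficient function of the sender's view under $\beta_0$ and of independent coins, together with the reward $d\oplus c\oplus\theta$. By receiver privacy, $c$ is indistinguishable from an independent fair bit given that view.

A hybrid argument over the episodes shows that, for each $\theta$, the log is indistinguishable from one whose rewards are replaced by independent fair bits. The modified log is independent of $\theta$, so every estimator has $\mathbb E|\widehat V-\theta|\ge1/2$ on it. We may clip $\widehat V$ to $[0,1]$. Accepting with probability $|\widehat V-\theta|$ is then an efficient test, and the first claim follows.

An estimator of size $T$ reads at most $T$ episodes. The reduction therefore has size $T\cdot\mathrm{poly}(n)$ and loses a factor $O(T)$ in advantage. Under the quantitative assumptions, the same conclusion holds for $T\le2^{\alpha n}$ with some constant $\alpha>0$. Since $K=O(n)$, the second claim follows. $\square$

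### B.2 Proof of Corollary 8

Repeat Appendix A with query counts in place of circuit sizes. Each run of the planted-log protocol has its own independent oracle, and these can be taken as disjoint parts of a single random oracle. Include the whole oracle in Alice's view, so that $W$ is again the likelihood ratio of that view.

In Lemma 12, the tests and $Q$ make polynomially many queries, and the conditional variance is taken given both $\mathcal B$ and the oracle. In the hybrid argument, fixing the other runs also fixes their oracles. The remaining steps are unchanged. Thus a failure of (b) gives an OT protocol in the random-oracle model with polynomially many queries. Its sender privacy holds even given the oracle, and its receiver privacy holds against polynomially many queries.

Run this protocol with $c=1$ and sender input $(0,a)$, for a uniform bit $a$. The parties agree on $a$ with probability $1-o(1)$. Barak and Mahmoody (2017, Theorem 1.2) prove the following. If two parties each make at most $q$ random-oracle queries and agree with probability at least $\alpha$, then for $0<\tau<\alpha$ an eavesdropper making $O(q^2/\tau^2)$ queries recovers the second party's output with probability at least $\alpha-\tau$.

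So polynomially many queries recover $a$ from the transcript with probability $0.9$. By receiver privacy, the same eavesdropper succeeds with probability $0.9-o(1)$ when $c=0$. This contradicts sender privacy, and (b) follows.

For the second statement, let $\mathcal O:\{0,1\}^n\to\{0,1\}^n$ be the oracle and let the reward be constant. Use the encoding of Section 4.1 with $K=3n$. The logger sends its coins $y$, and the target sends $\mathcal O$ applied to its coins. Then $W(y)=|\mathcal O^{-1}(y)|$ is binomial with parameters $2^n$ and $2^{-n}$, so $\mathbb EW^2\le2$.

The logged episode is independent of $\mathcal O$. An algorithm making $o(2^n)$ queries finds no preimage of $y$ with probability $1-o(1)$. Given its answers in that case, $W(y)$ is asymptotically Poisson with mean one. The largest atom of this law is $1/e<1/2$. $\square$

## C Limitations and scope

**Average-case, non-uniform estimators.** The estimator may depend on the family, and its error is averaged over instances. We prove that small denoisers exist but do not give a procedure for training them. The degree of their polynomial size depends on the family, on $N$ and on $p$.

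**Horizon.** The equivalence is for sessions. For a single slate, two-message SSP-OT implies hardness, and hardness implies six-message SSP-OT.

**Coverage.** The constant $C$ bounds the weight of the whole unordered episode. We make no claim when only per-step state occupancy ratios are bounded.

**The primitive.** Theorem 3 concerns OT with statistical sender privacy. We do not prove equivalence with OT whose two privacy guarantees are both computational.
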